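# Sparse Kronecker Correlation Estimation: An Elementary Proof and the Exact Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leng and Pan (2018) bound the error of penalized estimators of the row and column correlation matrices of matrix-variate data under a moment condition. Their argument uses moderate deviations for martingales and twelfth-moment estimates for nine remainder terms. We give a short, self-contained proof in which one application of Jensen's inequality reduces the problem to a Gaussian integral. We also show that their theorem, as stated, fails when one dimension is a large power of the other. Our proof gives the original rate and probability, under the original moment condition, for exactly those sequences of dimensions on which the statement is true.

*Keywords:* Correlation matrix, Kronecker structure, Moment condition, Quadratic form.

## 1. Introduction

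Suppose that $X_1,\dots,X_n\in\mathbb R^{p\times q}$ are independent copies of a centred random matrix with $\mathrm{var}(\mathrm{vec}(X_k))=\Psi\otimes\Sigma$. Every row carries information about $\Psi$, so one hopes to estimate its correlation matrix as though $np$ observations were available. Theorem 1 of Leng and Pan (2018) makes this precise. It asserts that if $\Psi$ has $s_\Psi$ nonzero off-diagonal entries and the underlying variables have 48 moments, then an $\ell_1$-penalized estimator has Frobenius error of order $\{(s_\Psi+1)\log q/(np)\}^{1/2}$ with probability at least $1-q^{-0.9}$, even for fixed $n$.

The difficulty is to control all entries of the sample correlation matrix at once. Zhou (2014) did this for matrix normal data. Under a moment condition, Leng and Pan write each entry as a martingale and apply the moderate deviation theorem of Grama (1997). To verify its hypotheses, they split the fluctuation of the conditional variance into nine terms and bound their twelfth moments by repeated use of Rosenthal's inequality. We know of no other proof of their theorem.

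Since the entries are quadratic forms, a natural alternative is to truncate at a level $b$ and apply the Hanson–Wright inequality; see Rudelson and Vershynin (2013), and Ziemann (2025) and Skórski (2027) for proofs without decoupling. This loses a factor $b^2$ in the rate, and the refinement of Bellec (2019) still loses a factor $b$. Both losses are polynomial here. Moment inequalities such as those of Buterus and Sambale (2023) give polynomial tails, which are too weak for a union bound at the level $\sqrt{\log q}$. The U-statistic inequality of Giné et al. (2000) is strong enough, but it rests on Talagrand's concentration inequality.

We instead prove the required exponential bound directly. We multiply each symmetrized variable by the modulus of an independent Gaussian variable. Jensen's inequality then compares the off-diagonal part of the quadratic form with a conditionally Gaussian form, whose Laplace transform is explicit. What remains is a sum of independent fourth powers. No martingale, decoupling inequality or external concentration theorem is used.

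The ingredients have a history. Symmetrization and Gaussian multipliers are classical (Ledoux and Talagrand, 1991), and Ziemann (2025) compares an off-diagonal form directly with a Gaussian one. The argument closest to our Lemma 1 is the proof of the sparse Hanson–Wright inequality in Dai et al. (2025). They also condition on random diagonal scales, bound the operator norm deterministically and average the Frobenius norm, using decoupling and Talagrand's inequality along the way. Separating the large observations is the idea behind the inequalities of Fuk and Nagaev (1971). Our final, deterministic step is the standard one used by Xue et al. (2012) and Leng and Pan (2018).

One correction to the statement is unavoidable. Leng and Pan allow $q$ to be any fixed power of $p$, and in this generality their theorem is false: $n=1$, $q=p^{12}$ and Student $t_{49}$ variables give a counterexample. We find the necessary and sufficient condition on $(n,p,q)$ and prove the theorem under it. For related trade-offs between moments and dimension with vector data, see Jiang (2004) and Shao and Zhou (2014).

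We write $\|\cdot\|$ for the Euclidean norm of a vector. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$, $|\cdot|_1$ and $|\cdot|_{\max}$ are the spectral, Frobenius, entrywise $\ell_1$ and entrywise maximum norms, and $\preceq$ is the positive semidefinite order on symmetric matrices. Constants denoted by $C$ do not depend on $n,p,q$ and may change between occurrences.

Section 2 recalls the estimators, Section 3 states the results and Section 4 concludes. Appendices A and B contain the whole proof of the error bound. Appendix C gives the counterexamples.

## 2. Kronecker-structured estimation

We use the model and estimators of Leng and Pan (2018).

**Condition (A).** We have $X_k=BS_kA^{\mathsf T}$, where $A$ and $B$ are square, $AA^{\mathsf T}=\Psi=(\psi_{ij})$ and $BB^{\mathsf T}=\Sigma$. The entries of $S_1,\dots,S_n$ are independent copies of a variable $s$ with $Es=0$ and $Es^2=1$.

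Put
$$\Psi_n=\frac1n\sum_{k=1}^nX_k^{\mathsf T}X_k,\qquad \Sigma_n=\frac1n\sum_{k=1}^nX_kX_k^{\mathsf T}.$$
Let $R^\Psi,R^\Sigma,R_n^\Psi,R_n^\Sigma$ be the correlation matrices of $\Psi,\Sigma,\Psi_n,\Sigma_n$. If a sample variance vanishes, the corresponding row and column are taken from the identity matrix. The estimator of $R^\Psi$ is
$$\widehat R^\Psi=\arg\min\Big\{\tfrac12\|R-R_n^\Psi\|_F^2+\lambda_\Psi|R|_1:\ R\succeq\epsilon I_q,\ R_{jj}=1\text{ for all }j\Big\},\tag{1}$$
and $\widehat R^\Sigma$ is defined in the same way from $R_n^\Sigma$ and $\lambda_\Sigma$. As in the original proof, $\epsilon\in(0,1)$ is a constant small enough that the true correlation matrices are feasible.

## 3. Theory

Let $s_\Psi$ and $s_\Sigma$ count the nonzero off-diagonal entries of $\Psi$ and $\Sigma$. The next three conditions, with $a=12$, are those of Leng and Pan.

**Condition (B).** The eigenvalues of $\Psi$ and $\Sigma$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$.

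**Condition (C).** The dimensions tend to infinity, with $0<c_4<\log p/\log q\le c_5$.

**Condition (D).** For some constants $a>1$ and $K$, we have $E|s|^{4a}\le K$.

The condition missing from their statement is the following, where $c_6$ is an arbitrary positive constant.

**Condition (E).** For estimating $R^\Psi$ and $R^\Sigma$, respectively,
$$(\mathrm E_\Psi)\quad q^{1.9}\le c_6(np)^{a-1}(\log q)^a,\qquad\qquad(\mathrm E_\Sigma)\quad p^{1.9}\le c_6(nq)^{a-1}(\log p)^a.$$

For $a=12$, Condition (E) holds whenever $q\le(np)^{110/19}$ and $p\le(nq)^{110/19}$. It therefore allows fixed $n$ and very unequal dimensions.

**Theorem 1.** *Assume (A), (B) and (D). There is a constant $M_0$, depending only on $a,K,c_1,c_2,c_6$, such that the following holds for all $n\ge1$, $p,q\ge2$ and $M\ge M_0$. Take $\lambda_\Psi=M\sqrt{\log q/(np)}$ and $\lambda_\Sigma=M\sqrt{\log p/(nq)}$. Under $(\mathrm E_\Psi)$ and $(\mathrm E_\Sigma)$, respectively,*
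$$\|\widehat R^\Psi-R^\Psi\|_F\le4M\sqrt{s_\Psi\frac{\log q}{np}}\qquad\text{and}\qquad\|\widehat R^\Sigma-R^\Sigma\|_F\le4M\sqrt{s_\Sigma\frac{\log p}{nq}}$$
*hold with probabilities at least $1-q^{-0.9}$ and $1-p^{-0.9}$.*

The penalties are those used in the proof of Leng and Pan, who write them in $O(\cdot)$ notation in their statement. When $p$ and $q$ have the same order, (E) holds with $a=3$, so 12 moments suffice in place of 48. With enough moments, (E) follows from (C).

**Corollary 1.** *Assume (A)–(D) with $a\ge1+1.9\max(c_5,1/c_4)$. Then both conclusions of Theorem 1 hold. In particular, they hold throughout (C) for every law with all moments finite, including normal, Bernoulli and exponential-tail laws.*

The next result shows that (E) cannot be weakened. We state it for $\Psi$; transposition gives the version for $\Sigma$.

**Theorem 2.** *There are matrices $A,B$ with $\Psi=I_q$ and $\Sigma=I_p$ for which the probability*
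$$P_C=P\Big(\|\widehat R^\Psi-R^\Psi\|_F>C\sqrt{(s_\Psi+1)\log q/(np)}\Big)$$
*has the following properties.*

*(i) Let $n=1$ and $q=p^{12}\to\infty$, and let $s$ be a standardized $t_{49}$ variable, so that (A)–(D) hold with $a=12$. Then $P_C\to1$ for every $C$ and every $\lambda_\Psi=O(\sqrt{\log q/(np)})$.*

*(ii) Let $a>1$, and take any sequence $(n,p,q)$ that satisfies (C) but satisfies $(\mathrm E_\Psi)$ for no constant $c_6$. There is a fixed law of $s$ satisfying (A) and (D) such that $\limsup q^{0.9}P_C=\infty$ for every $C$ and every $\lambda_\Psi=O(\sqrt{\log q/(np)})$.*

Thus, along a sequence satisfying (C), the conclusion of Leng and Pan holds for all models allowed by (A), (B) and (D) if and only if (E) holds. The gap in their argument is in the last inequality of their display (17). There a normal tail of size about $q^{-3t}$ is bounded by a multiple of $p^{-3t}$, which (C) does not justify.

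## 4. Conclusion

The error bound for sparse Kronecker correlation estimation follows from one elementary exponential inequality and a union bound. The Gaussian-type deviations are governed by the fourth moment. Higher moments are needed only to control unusually large observations, and a single such observation is what breaks the bound outside Condition (E).

## Appendix A: Quadratic forms

The proof of Theorem 1 has three steps.

1. Lemma 1 bounds the Laplace transform of a quadratic form in bounded variables. The bound on the variables restricts the range of the transform but does not enter its size.
2. Lemma 2 removes boundedness by conditioning on the large observations.
3. Appendix B applies Lemma 2 to $q^2$ quadratic forms and compares two values of the objective in (1).

We use one elementary fact twice. Since $e^x\le1+x+x^2$ for $|x|\le1$, independent variables $Z_i$ with $|Z_i|\le1$ satisfy
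$$E\exp\Big(\sum_iZ_i\Big)\le\exp\Big\{\sum_i(EZ_i+EZ_i^2)\Big\}.\tag{2}$$

**Lemma 1.** *Let $y\in\mathbb R^m$ have independent centred coordinates with $|y_i|\le b$ and $Ey_i^4\le\kappa$, where $\kappa\ge1$. Let $0\preceq H\preceq I_m$ and $w\in\mathbb R^m$. If $|\theta|\,b(b+\|w\|)\le1/60$, then*
$$E\exp\{\theta(y^{\mathsf T}Hy-Ey^{\mathsf T}Hy+w^{\mathsf T}y)\}\le\exp\{640\,\kappa\theta^2(\|H\|_F^2+\|w\|^2)\}.$$

**Proof of Lemma 1.** Let $H_0$ be $H=(h_{ij})$ with its diagonal set to zero. Both $H$ and its diagonal part lie between $0$ and $I_m$, so $\|H_0\|_2\le1$. The exponent on the left is $\theta(U+V)$, where
$$U=\sum_i\{h_{ii}(y_i^2-Ey_i^2)+w_iy_i\},\qquad V=y^{\mathsf T}H_0y.$$
As $e^{\theta(U+V)}\le(e^{2\theta U}+e^{2\theta V})/2$, it suffices to prove the stated bound for each of $Ee^{2\theta U}$ and $Ee^{2\theta V}$. The summands of $U$ are independent, centred and bounded by $b(b+\|w\|)$, so (2) gives
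$$Ee^{2\theta U}\le\exp\Big\{8\kappa\theta^2\sum_i(h_{ii}^2+w_i^2)\Big\}.$$

For $V$, let $y'$ be a copy of $y$ and let $g\sim N(0,I_m)$, with $y,y',g$ independent. Put
$$d_i=\sqrt{\pi/2}\,(y_i-y_i'),\qquad D=\mathrm{diag}(d_1,\dots,d_m),\qquad z_i=|g_i|d_i.$$
Given $y$, the $z_i$ are independent with means $y_i$. Since $H_0$ has zero diagonal, $V=E(z^{\mathsf T}H_0z\mid y)$. Also, $z$ has the same law as $Dg$, because the $d_i$ are independent and symmetric. Jensen's inequality therefore gives
$$Ee^{2\theta V}\le E\exp(g^{\mathsf T}Jg),\qquad J=2\theta DH_0D.$$

We have $\mathrm{tr}J=0$ and $\|J\|_2\le2|\theta|\max_id_i^2\le4\pi|\theta|b^2\le1/4$. Let $\gamma_j$ be the eigenvalues of $J$. By rotation invariance of $g$, and since $-\frac12\log(1-2x)\le x+2x^2$ for $|x|\le1/4$,
$$E\{\exp(g^{\mathsf T}Jg)\mid D\}=\prod_j(1-2\gamma_j)^{-1/2}\le\exp(2\|J\|_F^2).$$
The inequality $2d_i^2d_j^2\le d_i^4+d_j^4$ now separates the variables:
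$$2\|J\|_F^2=8\theta^2\sum_{i\ne j}h_{ij}^2d_i^2d_j^2\le\sum_iZ_i,\qquad Z_i=8\theta^2(H^2)_{ii}\,d_i^4.$$
The $Z_i$ are independent and lie in $[0,1/8]$, and $Ed_i^4\le4\pi^2\kappa\le40\kappa$. By (2),
$$Ee^{2\theta V}\le\exp\Big(2\sum_iEZ_i\Big)\le\exp(640\,\kappa\theta^2\|H\|_F^2).\qquad\square$$

From now on, write $N=np$, $L=\log q$ and $m=Nq$.

**Lemma 2.** *Assume (D) and $(\mathrm E_\Psi)$, with $q\ge2$. Let $\xi\in\mathbb R^m$ consist of independent copies of $s$. Let $\mathcal H$ be a set of at most $q^2$ nonrandom matrices with $0\preceq H\preceq I_m$ and $\mathrm{tr}H\le N$. There is $C=C(a,K,c_6)$ such that, with probability at least $1-q^{-0.9}$,*
$$\max_{H\in\mathcal H}|\xi^{\mathsf T}H\xi-\mathrm{tr}H|\le C\sqrt{NL}.$$

**Proof of Lemma 2.** We have $\|H\|_F^2\le\mathrm{tr}H\le N$, and hence
$$\mathrm{var}(\xi^{\mathsf T}H\xi)=(Es^4-1)\sum_ih_{ii}^2+2\sum_{i\ne j}h_{ij}^2\le CN.$$
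Chebyshev's inequality thus settles any bounded range of $q$. We may assume that $q$ is large in terms of $a,K,c_6$. Then $(\mathrm E_\Psi)$ gives $q\le N^{a-1}$.

Set $\tau=N^{1/4}/L$ and $T=(2Kc_6)^{1/(4a)}(NL)^{1/4}$, so that $1\le\tau\le T$. Call $\xi_i$ *large* if $|\xi_i|>\tau$, and put $\rho=P(|s|>\tau)$. Markov's inequality and $(\mathrm E_\Psi)$ give
$$m\rho\le Kc_6L^{5a}q^{-0.9},\qquad mP(|s|>T)\le\tfrac12q^{-0.9}.$$
Let $\mathcal X$ be the event that at most one coordinate is large and none exceeds $T$ in modulus. Then
$$P(\mathcal X^c)\le(m\rho)^2+\tfrac12q^{-0.9}\le\tfrac34q^{-0.9}.\tag{3}$$

Condition on the positions and values of the large coordinates, and suppose that $\mathcal X$ occurs. The other coordinates are then independent, with the law of $s$ given $|s|\le\tau$. Let $\mu$ and $\sigma^2$ be the mean and variance of this law. With $\eta=E(s^2;|s|>\tau)$, we have
$$\rho\le\eta\le K\tau^{2-4a}\le KL^{4a-2}q^{-1}N^{-1/2}\le N^{-1/2}\le\tfrac12.$$
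Since $Es=0$, the Cauchy–Schwarz inequality gives $(1-\rho)|\mu|\le\sqrt\rho$. Consequently
$$\mu^2\le4\rho,\qquad\sigma^2=\frac{1-\eta}{1-\rho}-\mu^2\in[1-5\eta,1].$$

In the rest of the proof, expectations involving $y$ are conditional. Write $\xi=r+y$, where $r$ is the conditional mean of $\xi$; thus $y_i=0$ at a large coordinate. Then $|y_i|\le2\tau$, $Ey_i^4\le32Es^4\le C$ and $\|r\|^2\le T^2+4m\rho\le2T^2$. Put
$$W=y^{\mathsf T}Hy-Ey^{\mathsf T}Hy+2r^{\mathsf T}Hy.$$
We have
$$|\xi^{\mathsf T}H\xi-\mathrm{tr}H-W|=\Big|r^{\mathsf T}Hr+\sum_ih_{ii}(Ey_i^2-1)\Big|\le2T^2+5\eta N+1\le C\sqrt{NL}.\tag{4}$$

Apply Lemma 1 with $b=2\tau$, $w=2Hr$ and $\theta=\pm\sqrt{L/N}$. This is allowed because $\|w\|\le3T$ and $|\theta|b(b+3T)=O(L^{-1/4})$. As $\|H\|_F^2+\|w\|^2\le CN$, we obtain $Ee^{\theta W}\le e^{C_1L}$ for a constant $C_1$. By Markov's inequality, the event $|W|>(C_1+3)\sqrt{NL}$ has conditional probability at most $2q^{-3}$. A union bound over $\mathcal H$, together with (3) and (4), bounds the total failure probability by $\frac34q^{-0.9}+2q^{-1}\le q^{-0.9}$. $\square$

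## Appendix B: The error bound

**Proof of Theorem 1.** Transposing the data exchanges the two assertions, so we treat $\Psi$. Let $\xi$ stack $\mathrm{vec}(S_1),\dots,\mathrm{vec}(S_n)$. For $0\ne v\in\mathbb R^q$, put
$$u=\frac{A^{\mathsf T}v}{\|A^{\mathsf T}v\|},\qquad H_v=c_2^{-1}\,I_n\otimes uu^{\mathsf T}\otimes B^{\mathsf T}B.$$
By (B), $0\preceq H_v\preceq I_m$ and $\mathrm{tr}H_v=n\,\mathrm{tr}(\Sigma)/c_2\in[Nc_1/c_2,N]$. Since $\|X_kv\|^2=(v^{\mathsf T}\Psi v)\|BS_ku\|^2$,
$$\frac{\xi^{\mathsf T}H_v\xi}{\mathrm{tr}H_v}=\frac{v^{\mathsf T}\Psi_nv}{\mathrm{tr}(\Sigma)\,v^{\mathsf T}\Psi v}.$$

Let $f_i=e_i/\sqrt{\psi_{ii}}$, where $e_1,\dots,e_q$ is the standard basis. Apply Lemma 2 to the matrices $H_v$ for the $q^2$ vectors $v=f_i$ and $v=f_i\pm f_j$, $i<j$. With probability at least $1-q^{-0.9}$, all these vectors satisfy
$$\big|v^{\mathsf T}\{\Psi_n/\mathrm{tr}(\Sigma)-\Psi\}v\big|\le\delta\,v^{\mathsf T}\Psi v,\qquad\delta=C_2\sqrt{L/N},\tag{5}$$
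where $C_2$ depends only on $a,K,c_1,c_2,c_6$. We work on this event and drop the superscript $\Psi$.

Put $G_{ij}=f_i^{\mathsf T}\Psi_nf_j/\mathrm{tr}(\Sigma)$, and note that $R_{ij}=f_i^{\mathsf T}\Psi f_j$. Taking $v=f_i$ in (5) gives $|G_{ii}-1|\le\delta$. For $v=f_i\pm f_j$, the right side of (5) is $\delta(2\pm2R_{ij})$, so polarization gives $|G_{ij}-R_{ij}|\le\delta$. Moreover, $G_{ij}=(R_n)_{ij}\sqrt{G_{ii}G_{jj}}$ and $|(R_n)_{ij}|\le1$, whence
$$|(R_n)_{ij}-G_{ij}|\le\big|1-\sqrt{G_{ii}G_{jj}}\big|\le\delta.$$
Thus $|R_n-R|_{\max}\le2\delta\le\lambda_\Psi$ if we take $M_0=2C_2$.

Finally, let $\Delta=\widehat R-R$. Comparing the objective in (1) at $\widehat R$ and at the feasible point $R$ gives
$$\tfrac12\|\Delta\|_F^2\le\langle R_n-R,\Delta\rangle+\lambda_\Psi(|R|_1-|R+\Delta|_1)\le\lambda_\Psi\sum_{i,j}\big(|\Delta_{ij}|+|R_{ij}|-|R_{ij}+\Delta_{ij}|\big).$$
A summand vanishes if $i=j$ or $R_{ij}=0$, and each of the other $s_\Psi$ summands is at most $2|\Delta_{ij}|$. The right side is therefore at most $2\lambda_\Psi\sqrt{s_\Psi}\|\Delta\|_F$. Hence $\|\Delta\|_F\le4\lambda_\Psi\sqrt{s_\Psi}$. $\square$

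**Proof of Corollary 1.** By (C), $q^{1.9}\le p^{1.9/c_4}\le p^{a-1}$ and $p^{1.9}\le q^{1.9c_5}\le q^{a-1}$. So (E) holds with $c_6=(\log2)^{-a}$. $\square$

## Appendix C: Necessity of Condition (E)

**Proof of Theorem 2.** Take $B=I_p$. Let $A$ be block diagonal with $\lfloor q/2\rfloor$ blocks
$$\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},$$
followed by a diagonal entry $1$ if $q$ is odd. Then $\Psi=I_q$ and $s_\Psi=0$. Condition (C) implies $L/N\to0$.

Fix a law of $s$ with finite fourth moment, and numbers $t>0$ with $t^4/(NL)\to\infty$. We first show that eventually
$$P_C\ge1-\exp\{-NqP(|s|\ge t)/5\}.\tag{6}$$

Stack $S_1,\dots,S_n$ into an $N\times q$ matrix, and let $\alpha,\beta\in\mathbb R^N$ be the two columns belonging to one block. For $i\le N$, let $F_i$ be the event
$$|\alpha_i|\ge t,\qquad\max_{j\ne i}|\alpha_j|<t,\qquad\sum_{j\ne i}\alpha_j^2\ge N-t^2/4,\qquad\|\beta\|^2\le N+t^2/4.$$
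The last three requirements are independent of $\alpha_i$. By the inequalities of Markov and Chebyshev, they fail with probability $O(N/t^4)=o(1)$. The $F_i$ are disjoint, so their union eventually has probability at least $NP(|s|\ge t)/2$. Different blocks are independent. Hence the probability that some $F_i$ occurs in some block is at least the right side of (6).

In such a block the data columns are $(\alpha\pm\beta)/\sqrt2$, and their sample correlation is
$$\frac{\|\alpha\|^2-\|\beta\|^2}{\|\alpha+\beta\|\,\|\alpha-\beta\|}\ge\frac{\|\alpha\|^2-\|\beta\|^2}{\|\alpha\|^2+\|\beta\|^2}\ge\frac{t^2}{4N+2t^2}.\tag{7}$$
The ratio of the last quantity to $\sqrt{L/N}$ tends to infinity.

Suppose that nevertheless $\|\widehat R^\Psi-I_q\|_F\le C\sqrt{L/N}$. For large $q$, the eigenvalue constraint in (1) is then inactive. Varying one symmetric pair of off-diagonal entries shows that $|\widehat R^\Psi-R_n^\Psi|_{\max}\le\lambda_\Psi$. Every off-diagonal entry of $R_n^\Psi$ is therefore $O(\sqrt{L/N})$, contradicting (7). This proves (6).

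For (i), take $t=p^{0.26}$. Since $P(|s|\ge t)\asymp t^{-49}$, we have $NqP(|s|\ge t)\asymp p^{13-12.74}\to\infty$, and (6) gives $P_C\to1$.

For (ii), choose a subsequence, indexed by $k\ge1$, with $q_k\ge3$ and
$$q_k^{1.9}\ge4^kN_k^{a-1}L_k^a.$$
Let $\zeta$ be symmetric, and let the law of $|\zeta|$ put mass $k/(N_kq_k^{1.9})$ at $(kN_kL_k)^{1/4}$ for each $k$, with the remaining mass at $1$. This is possible because the prescribed masses sum to at most $\sum_kk4^{-k}<1$. Also,
$$E|\zeta|^{4a}\le1+\sum_kk^{a+1}4^{-k}<\infty.$$
Take $s=\zeta/\sqrt{E\zeta^2}$ and $t=(kN_kL_k)^{1/4}/\sqrt{E\zeta^2}$. Along the subsequence, (6) gives
$$q_k^{0.9}P_C\ge q_k^{0.9}\{1-\exp(-kq_k^{-0.9}/5)\}\ge\tfrac12\min(k/5,\,q_k^{0.9})\to\infty.\qquad\square$$

## References

Bellec, P. C. (2019). Concentration of quadratic forms under a Bernstein moment assumption. arXiv:1901.08736.

Buterus, P. and Sambale, H. (2023). Some notes on moment inequalities for heavy-tailed distributions. arXiv:2308.14410.

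Dai, G., He, Y., Wang, K. and Zhu, Y. (2025). A note on the improved sparse Hanson–Wright inequalities. arXiv:2505.20799.

Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* **16**, 643–660.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 13–38. Birkhäuser, Boston.

Grama, I. G. (1997). On moderate deviations for martingales. *Ann. Probab.* **25**, 152–183.

Jiang, T. (2004). The asymptotic distributions of the largest entries of sample correlation matrices. *Ann. Appl. Probab.* **14**, 865–880.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Leng, C. and Pan, G. (2018). Covariance estimation via sparse Kronecker structures. *Bernoulli* **24**, 3833–3863. Statements and numbering cited here are those of the submitted manuscript.

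Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82, 1–9.

Shao, Q.-M. and Zhou, W.-X. (2014). Necessary and sufficient conditions for the asymptotic distributions of coherence of ultra-high dimensional random matrices. *Ann. Probab.* **42**, 623–648.

Skórski, M. (2027). A sharp Hanson–Wright inequality by diagonal tilting. arXiv:2612.51047.

Xue, L., Ma, S. and Zou, H. (2012). Positive-definite $\ell_1$-penalized estimation of large covariance matrices. *J. Am. Statist. Assoc.* **107**, 1480–1491.

Zhou, S. (2014). Gemini: Graph estimation with matrix variate normal instances. *Ann. Statist.* **42**, 532–562.

Ziemann, I. (2025). An elementary proof of the Hanson–Wright inequality. arXiv:2509.00881.
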